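# Norm Convergence of Mixed-Norm Thresholding Using Diagonal Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kowalski's convergence theorem states that the thresholded Landweber iteration converges in norm for least squares problems penalized by a sum of weighted mixed norms $\ell_{p,q}$, $1\le p,q\le 2$. A short self-contained proof is given, which treats all these exponents at once. Along the iteration, thresholding multiplies every coefficient by a number in $[0,\rho]$, for a single $\rho<1$. A subsequence of these multipliers converges, and the limit of the iterates is then found by solving a linear equation. The weak topology is never used, and the existence of a minimizer is part of the conclusion.

*Key words:* Mixed norms, Thresholded Landweber iterations, Proximity operators, Strong convergence

## 1. Introduction

Mixed norms are a common way of expressing that the significant coefficients of a signal are organized in groups. When the signal is a sum of several layers, each with its own dictionary and its own groups, one is led to the functional

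$$
\Phi(x)=\frac12\Big\|y-\sum_{i=1}^I A_ix^{[i]}\Big\|^2+\sum_{i=1}^I\frac{\lambda_i}{q_i}\,\|x^{[i]}\|_{w^{[i]};p_i,q_i}^{q_i}. \tag{1}
$$

Kowalski [10] minimizes it by alternating a Landweber step and a generalized soft thresholding. His main convergence result [10, Theorems 4 and 6] is set in infinite dimension. If the exponents lie in $[1,2]$ and the weights are bounded away from zero, then the iterates converge in norm to a minimizer, from any starting point.

The difficulty is to obtain compactness in norm. The operators $A_i$ need not be compact or injective, and the iteration need not be a strict contraction. The argument of [10] first establishes weak convergence along the lines of Daubechies, Defrise and De Mol [6]. It then constructs an auxiliary weighted $\ell_1$ problem, to which it applies the strong convergence theorem of [6].

We replace all these steps by one observation. The iteration can be written

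$$
x^{(m+1)}=D_m\big(Bx^{(m)}+b\big),
$$

where $\|B\|\le1$ and $D_m$ is diagonal with entries in $[0,\rho]$, for some $\rho<1$ independent of $m$. The only compactness needed is that of the interval $[0,\rho]$. If $D$ is an entrywise cluster point of the $D_m$, the iterates converge to $(\mathrm{Id}-DB)^{-1}Db$.

Section 2 fixes the notation and reviews earlier proofs. Section 3 contains the whole of the new proof, and Section 4 illustrates its scope. Appendix A derives the explicit thresholds of [10, Theorem 3], which are needed to run the algorithm but not to prove its convergence.

## 2. Mixed norms

Coefficients are complex numbers labeled by $j=(i,k,\ell)$, where $i\in\{1,\dots,I\}$ is the layer, $k$ the group and $\ell$ the position in the group. Both $k$ and $\ell$ range over finite or countable sets. We write $X$ for the Hilbert space of square summable families $x=(x_j)$. Norms without a subscript are Hilbert space norms or operator norms.

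**Definition 1.** *Given weights $w_j>0$ and exponents $1\le p_i,q_i<\infty$, the norm of the group $(i,k)$ and the mixed norm of the layer $i$ are*

$$
N_{i,k}(x)=\Big(\sum_\ell w_{i,k,\ell}\,|x_{i,k,\ell}|^{p_i}\Big)^{1/p_i},\qquad
\|x^{[i]}\|_{w^{[i]};p_i,q_i}=\Big(\sum_k N_{i,k}(x)^{q_i}\Big)^{1/q_i}.
$$

For $\lambda_1,\dots,\lambda_I>0$, the penalty in (1) is thus

$$
\Psi(x)=\sum_{i,k}\frac{\lambda_i}{q_i}\,N_{i,k}(x)^{q_i}\in[0,+\infty].
$$

It vanishes at $0$. It is convex and lower semicontinuous, being the supremum of the continuous convex functions obtained by keeping finitely many coefficients. The hypotheses of [10] are

$$
1\le p_i,q_i\le 2\quad\text{for all } i,\qquad w_j\ge c>0\quad\text{for all } j. \tag{H}
$$

### 2.1. Convergence proofs in the literature

#### 2.1.1. Separable penalties

Norm convergence for weighted $\ell_p$ penalties, $1\le p\le2$, is due to Daubechies, Defrise and De Mol [6]. They obtain a weak limit from Opial's theorem, and then argue separately for $p=1$ and $p>1$. Combettes and Wajs [5] placed the algorithm within forward-backward splitting, and Combettes and Pesquet [3] obtained norm convergence for more general proximal thresholders.

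Other proofs followed. For $\ell_1$, Bredies and Lorenz [2] combine an $O(1/m)$ bound on the functional values with a Bregman distance estimate outside a finite set of indices. Garrigos, Rosasco and Villa [9] give a particularly short argument for separable penalties containing an $\ell_1$ term: the iterates are supported in a fixed finite set, so that weak convergence suffices. For penalties containing an $\ell_r$ term with $1<r\le2$, Combettes, Salzo and Villa [4] use total convexity and the convergence of the functional values.

#### 2.1.2. Coupled penalties

Fornasier and Rauhut [8] extend the analysis of [6] to $\ell_{p,1}$ norms with groups of finite size. Dexter, Tran and Webster [7] treat the $\ell_{2,1}$ norm with finitely many infinite groups, by combining weak convergence, support identification and convergence of angles. Neither finite supports nor strict convexity is available throughout the range (H), as Section 4.1 shows.

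Several ingredients below are borrowed. Lemma 1 goes back to Moreau [11]. The surrogate functional comes from [6], and (5) is the usual proximal gradient inequality (see [1]). Passing from one norm cluster point to the whole sequence is classical, and is done in [2, Lemma 4]. The numbers $\pi_j$ in (3) are, up to a constant, the entries of the factorized gradient used for FOCUSS in [12] and [10, Eq. (4)]. Tao, Boley and Zhang [13] use a different matrix recurrence, built from sign patterns, to study local rates in finite dimension. What we have not found in earlier work is the use of a uniform bound on the multipliers, followed by a passage to the limit in the multipliers themselves.

## 3. Estimation from noisy observations

Hypothesis (H) is assumed throughout this section.

### 3.1. The unitary case

When the dictionary is an orthonormal basis, the regression problem amounts to minimizing

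$$
G_z(v)=\tfrac12\|v-z\|^2+\Psi(v)
$$

for a given $z\in X$.

**Lemma 1.** *The function $G_z$ has a unique minimizer $S(z)$, and*

$$
G_z(S(z))+\tfrac12\|v-S(z)\|^2\le G_z(v)\qquad\text{for all } v\in X. \tag{2}
$$

PROOF. Since $\Psi$ is convex, for $0<t<1$ we have

$$
G_z\big((1-t)x+tv\big)+\tfrac12t(1-t)\|v-x\|^2\le(1-t)G_z(x)+tG_z(v).
$$

The choice $t=1/2$ shows that a minimizing sequence is Cauchy. Its limit $x$ is a minimizer by lower semicontinuity. For this $x$, bound the first term from below by $G_z(x)$, simplify, divide by $t$ and let $t\to0$. This gives (2), and hence uniqueness. ∎

The map $S$ is the proximity operator of $\Psi$, that is, the generalized soft thresholding of [10]. The next proposition is the only place where the particular form of $\Psi$ matters.

**Proposition 1.** *For every $M>0$ there is $\rho<1$ with the following property. Whenever $\Psi(S(z))\le M$, there are numbers $d_j\in[0,\rho]$ such that $S(z)_j=d_jz_j$ for all $j$.*

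PROOF. Let $x=S(z)$. If $x_j=0$, take $d_j=0$. Otherwise, let $\lambda,p,q$ be the parameters of the layer of $j$, and let $N$ be the norm of the group of $x$ containing $j$. Then

$$
0<w_j^{1/p}|x_j|\le N\le(qM/\lambda)^{1/q}.
$$

As a function of the $j$-th coordinate alone, $G_z$ is real differentiable at $x_j\ne0$, so its gradient vanishes there:

$$
z_j=(1+\pi_j)\,x_j,\qquad \pi_j=\lambda w_j|x_j|^{p-2}N^{q-p}. \tag{3}
$$

Since $p\le 2$ and $q\le2$,

$$
\pi_j=\lambda w_j^{2/p}\Big(\frac{w_j^{1/p}|x_j|}{N}\Big)^{p-2}N^{q-2}\ \ge\ \lambda c^{2/p}\,(qM/\lambda)^{(q-2)/q}.
$$

Let $\delta>0$ be the least value of the right-hand side over the $I$ layers. Then $d_j=1/(1+\pi_j)$ and $\rho=1/(1+\delta)$ have the required property. ∎

**Remark 1.** For the $\ell_p$ penalty with $p>1$, the proof in [6] uses that $S$ is a strict contraction on bounded sets. This fails for $p=1$. Proposition 1 bounds only the ratios $S(z)_j/z_j$, and this weaker property survives: scalar soft thresholding at level $\lambda$ has slope $1$ for $|z|>\lambda$, but the ratio $(1-\lambda/|z|)^+$ stays away from $1$ on bounded sets.

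### 3.2. Convergence of the thresholded Landweber iteration

Let $\mathcal H$ be a Hilbert space, let $y\in\mathcal H$, and let $Ax=\sum_iA_ix^{[i]}$ define a bounded operator $A:X\to\mathcal H$. Thus $\Phi(x)=\frac12\|y-Ax\|^2+\Psi(x)$. Fix $C>0$ with $C\ge\|A^*A\|$, and let $S_C$ be the proximity operator of $\Psi/C$. It acts layer by layer, and Algorithm 5 of [10] reads as follows.

**Algorithm 1.** *Choose $x^{(0)}\in X$. For $m=0,1,2,\dots$, set*

$$
x^{(m+1)}=T(x^{(m)}),\qquad\text{where}\quad T(a)=S_C\big(a+C^{-1}A^*(y-Aa)\big).
$$

Replacing $A,y,\lambda_i$ by $A/\sqrt C,\ y/\sqrt C,\ \lambda_i/C$ changes neither the iterates nor the minimizers. We may therefore take $C=1$, so that

$$
T(a)=S(Ba+b),\qquad B=\mathrm{Id}-A^*A,\qquad b=A^*y,\qquad 0\le B\le \mathrm{Id}. \tag{4}
$$

Expanding the squares shows that the surrogate functional $v\mapsto\Phi(v)+\frac12\langle B(v-a),v-a\rangle$ differs from $G_{Ba+b}$ by a constant. Hence (2) and $0\le B\le\mathrm{Id}$ give

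$$
\Phi(T(a))+\tfrac12\|v-T(a)\|^2\le\Phi(v)+\tfrac12\|v-a\|^2\qquad\text{for all } a,v\in X. \tag{5}
$$

**Theorem 1** (Kowalski [10, Theorems 4 and 6]). *Assume (H). For every $x^{(0)}\in X$, the iterates of Algorithm 1 converge in norm to a fixed point of $T$ which minimizes $\Phi$.*

PROOF. *The multipliers.* Since $\Psi$ is finite on the range of $S$, we may discard the first iterate and assume $\Phi(x^{(0)})<\infty$. Taking $a=v=x^{(m)}$ in (5) gives

$$
\Phi(x^{(m+1)})+\tfrac12\|x^{(m+1)}-x^{(m)}\|^2\le\Phi(x^{(m)}).
$$

As $0\le\Psi\le\Phi$, it follows that $\|x^{(m+1)}-x^{(m)}\|\to0$ and that $\Psi(x^{(m)})$ is bounded. By Proposition 1, there is a single $\rho<1$ such that

$$
x^{(m+1)}=D_m\big(Bx^{(m)}+b\big)
$$

for diagonal operators $D_m$ with entries in $[0,\rho]$. There are countably many entries, so along a subsequence they all converge, to the entries of a diagonal operator $D$. By dominated convergence, $\|(D_m-D)h\|\to0$ along this subsequence for every fixed $h\in X$.

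*A cluster point.* Since $\|DB\|\le\rho<1$, the linear equation $u=D(Bu+b)$ has a solution $u\in X$. Subtracting it from the recursion,

$$
x^{(m+1)}-u=D_mB\,(x^{(m)}-u)+(D_m-D)(Bu+b).
$$

As $\|D_mB\|\le\rho$, the triangle inequality yields

$$
(1-\rho)\,\|x^{(m)}-u\|\le\|x^{(m)}-x^{(m+1)}\|+\|(D_m-D)(Bu+b)\|.
$$

Thus $x^{(m)}\to u$ in norm along the subsequence, and so does $x^{(m+1)}$.

*The whole sequence.* Put $a=x^{(m)}$ in (5) and pass to the limit along the subsequence. By lower semicontinuity, $\Phi(u)\le\Phi(v)$ for every $v$, so $u$ is a minimizer. Now (5) with $v=u$ gives $\|T(a)-u\|\le\|a-u\|$ for every $a$. In particular $T(u)=u$, and $\|x^{(m)}-u\|$ is nonincreasing. It tends to $0$ along a subsequence, hence it tends to $0$. ∎

## 4. Two examples

### 4.1. Infinite supports and many minimizers

Take one layer with $p=1$, $q=2$, $\lambda=1$ and unit weights, and infinitely many groups of two coefficients. Let $(Ax)_k=(x_{k,1}+x_{k,2})/2$, and let $y\in\ell_2$ have positive entries. Then

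$$
\Phi(x)=\frac12\sum_k\Big(\big|y_k-\tfrac12(x_{k,1}+x_{k,2})\big|^2+\big(|x_{k,1}|+|x_{k,2}|\big)^2\Big).
$$

The minimizers are the nonnegative $x$ with $x_{k,1}+x_{k,2}=2y_k/5$ for every $k$. Each has infinite support, and together they form a set of infinite dimension. By (5), they are all fixed by $T$. So the problem does not reduce to finitely many coordinates, $\Phi$ is not strictly convex, and $T$ is not a strict contraction near any minimizer. The proof of Theorem 1 needs none of these properties.

### 4.2. The role of the hypotheses

Take a single index $j\ge1$, with $\lambda=1$ and $p=q=r$. Put

$$
t_j=j^{-1/2},\qquad \alpha_j=(w_jt_j^{r-2})^{1/2},\qquad A=\operatorname{diag}(\alpha_j),\qquad y_j=2\alpha_jt_j .
$$

Choose either $r=3$ and $w_j=1$, or $r=2$ and $w_j=1/j$. In both cases $\|A\|\le1$ and $y\in\ell_2$. The $j$-th term of $\Phi$ has its unique minimum at $x_j=t_j$. Since $t\notin\ell_2$, the functional has no minimizer in $X$. Hence neither the upper bound on the exponents nor the lower bound on the weights can simply be dropped from (H).

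## 5. Conclusion and outlook

Norm convergence of the thresholded Landweber iteration follows from one derivative in one coordinate, the standard inequality (5), and the invertibility of $\mathrm{Id}-DB$. Table 1 compares this with the earlier arguments.

| Proof | Penalty | Established first | Source of norm convergence |
|---|---|---|---|
| [6] | weighted $\ell_p$ | weak convergence | separate estimates for $p=1$ and $p>1$ |
| [2, Lemma 4] | weighted $\ell_1$ | a minimizer, and a rate for $\Phi(x^{(m)})$ | Bregman estimate outside a finite set |
| [9] | separable, with an $\ell_1$ term | weak convergence | finite support |
| [7] | $\ell_{2,1}$, finitely many groups | weak convergence | support identification and angles |
| [10] | all of (H) | weak convergence | auxiliary $\ell_1$ problem and [6] |
| Section 3 | all of (H) | descent of $\Phi$ | multipliers in $[0,\rho]$ |

*Table 1. Ingredients of the convergence proofs.*

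The argument of Section 3.2 applies unchanged to any convex lower semicontinuous penalty $\Psi\ge0$ with $\Psi(0)=0$ that satisfies the conclusion of Proposition 1. Since it extracts a subsequence, it gives no rate of convergence. It would be interesting to know whether finer information on the multipliers gives one.

## Appendix A. The explicit thresholds

We recover here the formulas of [10, Theorem 3]. The minimization of $G_z$ splits over the groups, so we consider one group, with norm $N$ and penalty $\Psi=\frac\lambda qN^q$. The weights need only be positive, and $1\le p,q<\infty$, since Lemma 1 and (3) do not use (H). Let $N_*(z)=\|(w_\ell^{-1/p}z_\ell)_\ell\|_{p'}$ be the dual norm, where $1/p+1/p'=1$. We write $\operatorname{sgn}\zeta=\zeta/|\zeta|$, with $\operatorname{sgn}0=0$.

**Proposition 2.** *Let $z\ne0$ and $x=S(z)$. Then $x=0$ if and only if $q=1$ and $N_*(z)\le\lambda$. Moreover $x_\ell=\operatorname{sgn}(z_\ell)(|z_\ell|-\xi_\ell)^+$, with the following thresholds.*

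*(a) If $p>1$ and $x\neq0$, then $\xi_\ell=|z_\ell|-t_\ell$, where $t$ is the unique nonnegative sequence with $0<N(t)<\infty$ and*
$$t_\ell+\lambda w_\ell t_\ell^{p-1}N(t)^{q-p}=|z_\ell|\quad\text{for all }\ell.$$

*(b) If $p=q=1$, then $\xi_\ell=\lambda w_\ell$.*

*(c) If $p=q=2$, then $\xi_\ell=\lambda w_\ell|z_\ell|/(1+\lambda w_\ell)$.*

*(d) If $p=2$, $q=1$ and $w_\ell=w$ for all $\ell$, then $\xi_\ell=\lambda\sqrt w\,|z_\ell|/\|z\|$.*

*(e) If $p=1<q$, put*
$$r_\ell=|z_\ell|/w_\ell,\qquad \varphi(s)=\lambda\Big(\sum_\ell w_\ell^2(r_\ell-s)^+\Big)^{q-1},\qquad E=\{\ell:\ r_\ell>\varphi(r_\ell)\},$$
*and let $W=\sum_{E}w_\ell^2$ and $Z=\sum_Ew_\ell|z_\ell|$. Then $\xi_\ell=w_\ell\xi$, where $\xi$ is the unique positive root of*
$$(\xi/\lambda)^{1/(q-1)}+W\xi=Z.$$
*For $q=2$, this is $\xi=\lambda Z/(1+\lambda W)$.*

PROOF. We have $x=0$ exactly when $\operatorname{Re}\langle z,v\rangle\le\Psi(v)+\frac12\|v\|^2$ for all $v$. Replacing $v$ by $sv$ and letting $s\downarrow0$ shows that this is impossible for $q>1$, and equivalent to $N_*(z)\le\lambda$ for $q=1$.

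If $x\ne0$, then, with the convention $0^0=1$,

$$
x_\ell=\operatorname{sgn}(z_\ell)\big(|z_\ell|-\lambda w_\ell|x_\ell|^{p-1}N(x)^{q-p}\big)^+ . \tag{A.1}
$$

For $x_\ell\ne0$ this is (3). For $x_\ell=0$ it says that the one-sided derivative of $G_z$ in the $\ell$-th coordinate, in the direction $\operatorname{sgn}z_\ell$, is nonnegative.

Conversely, let $x$ be any solution of (A.1) with $0<N(x)<\infty$. Then $|z_\ell-x_\ell|\le\lambda w_\ell|x_\ell|^{p-1}N(x)^{q-p}$ and $\langle z-x,x\rangle=\lambda N(x)^q$. Hölder's inequality and the convexity of $s\mapsto s^q$ give

$$
\operatorname{Re}\langle z-x,v-x\rangle\le\lambda N(x)^{q-1}\big(N(v)-N(x)\big)\le\Psi(v)-\Psi(x)
$$

for all $v$, so $x$ minimizes $G_z$.

Statements (a), (b) and (c) are now read off from (A.1) and the criterion for $x=0$. In case (d), either $\|z\|\le\lambda\sqrt w$ and $x=0$, or $z=(1+\lambda\sqrt w/\|x\|)x$ and hence $\|x\|=\|z\|-\lambda\sqrt w$. Both alternatives give the formula.

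In case (e), let $\xi=\lambda N(x)^{q-1}>0$. By (A.1), $|x_\ell|=w_\ell(r_\ell-\xi)^+$, so $\xi=\varphi(\xi)$. Since $\varphi$ is nonincreasing, $r_\ell>\xi$ holds exactly when $\ell\in E$. On $E$ we have $w_\ell<|z_\ell|/\xi$, so $W$ and $Z$ are finite. Finally $N(x)=Z-W\xi$, which is the stated equation. Its left-hand side is strictly increasing in $\xi$, so the root is unique. ∎

**Remark 2.** Under (H), the set $E$ is finite and consists of the first indices in the decreasing order of the $r_\ell$, which is how it is described in [10]. The factor $1/q$ in the penalty and the factors $|z_\ell|$ in (c) and (d) correct misprints in the statement of [10, Theorem 3].

**Remark 3.** For $1<p<2$ and $q=1$, in finite dimension, [10, Algorithm 4] proposes to solve (A.1) by successive substitution starting from $z$. Wang, Liu and Ye [14] observed that such an iteration can fail. For example, with unit weights, $p=1.1$, $\lambda=2$ and $z=(4,1)$, the second coordinate alternates between $1$ and $0$. This part of [10, Theorem 3] should therefore be replaced by a scalar root search, as in [14].

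To do so, suppose $N_*(z)>\lambda$. For $\tau>0$, let $t_\ell(\tau)\ge0$ solve $t_\ell+\tau w_\ell t_\ell^{p-1}=|z_\ell|$. The quantity

$$
\tau N(t(\tau))^{p-1}=N_*\big(|z|-t(\tau)\big)
$$

increases continuously from $0$ to $N_*(z)$. Bisection finds the $\tau$ at which it equals $\lambda$, and then $t(\tau)=|x|$ by (a). Theorem 1 concerns the exact operator $S$ and does not depend on how it is evaluated.
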